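# Faster Rounding for Any CSP

Claude

*Autonomous unpublished manuscript*

**Abstract**— Raghavendra and Steurer showed that the basic semidefinite programming (SDP) relaxation of any constraint satisfaction problem (CSP) can be rounded to within $\varepsilon$ of its integrality gap curve. For arity $k$ and alphabet size $q$, their algorithm takes time $\exp(\exp(\mathrm{poly}(kq/\varepsilon)))$, apart from a polynomial in the size of the instance.

We give a randomized algorithm with the same guarantee in which the top exponent is only $O(q\log(1/\varepsilon)+\varepsilon^{-1}\log^2(kq/\varepsilon))$. For fixed $q$ and $\varepsilon$, the dependence on the arity falls from doubly exponential to $\exp(k^{O(\log k)})$. For CSPs that treat their labels symmetrically, such as Unique Games and Max $q$-Cut, the dependence on $q$ falls in the same way.

We also show that an algorithm which takes the CSP as part of its input cannot avoid the two remaining double exponentials, assuming 3-Sat needs randomized time $2^{n^{\Omega(1)}}$. It needs time $\exp(\exp(\Omega(q)))$ for a constant $\varepsilon$ and $k\le q^2$, which matches our bound. It needs time $\exp(\exp(\varepsilon^{-\Omega(1)}))$ for $q=4$ and $k\le1/\varepsilon$.

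**Keywords**— constraint satisfaction, semidefinite programming, generic rounding, integrality gap, Hermite polynomials.

## 1. Introduction

An approximation algorithm built on a convex program must answer two questions.

*How good is the relaxation?* The integrality gap measures how far the relaxed optimum can lie from the true one. It limits every analysis that compares the output with the relaxed optimum.

*How expensive is the rounding?* A bound on the gap says that a good solution exists. The algorithm still has to find one, and this may cost much more than solving the relaxation.

This paper concerns the second question for constraint satisfaction problems. A CSP $\Lambda$ is a family of bounded payoff functions of $k$ arguments over the alphabet $[q]$. An instance applies these functions to tuples of variables and asks for an assignment with the largest average payoff. Semidefinite programming has been the main tool for such problems since the Max Cut algorithm of Goemans and Williamson [8].

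Raghavendra [15] proved that, under the Unique Games Conjecture, one basic SDP relaxation gives the best polynomial-time approximation for every CSP. A proof of the conjecture has recently been announced [13]; nothing below depends on it. Raghavendra and Steurer [16] showed unconditionally how to round this relaxation up to its integrality gap. They project the SDP vectors to dimension $\mathrm{poly}(kq/\varepsilon)$, merge variables with nearby vectors, and try every assignment to the merged instance. The merging contributes one exponential and the search contributes another.

Later work solved the relaxation in nearly linear time [18] and recast generic rounding in terms of polymorphisms [4], a form also used for promise CSPs [3]. More is known about optimal rounding for particular problems, such as Max Cut [12] and the Grothendieck problem [17], [11]. For general CSPs, however, the best running time we are aware of is still that of [16]. It is doubly exponential in each of $k$, $q$ and $1/\varepsilon$, and it is natural to ask which of these dependences a generic algorithm really needs.

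### 1.1. Results

Write $\mathrm{opt}(\mathcal P)$ and $\mathrm{sdp}(\mathcal P)$ for the true and relaxed optima of an instance $\mathcal P$. Write $|\mathcal P|$ for its size, with payoffs given as tables. The integrality gap curve of $\Lambda$ is
$$S_\Lambda(c)=\inf\{\mathrm{opt}(\mathcal P):\ \mathcal P\text{ is a }\Lambda\text{-instance with }\mathrm{sdp}(\mathcal P)\ge c\}.$$
Throughout, $k,q\ge2$ and $0<\varepsilon\le1/2$.

**Theorem 1.1.** *There is a randomized algorithm that, given $\varepsilon$ and an instance $\mathcal P$ of any CSP $\Lambda$, returns with probability at least $2/3$ an assignment of value at least*
$$S_\Lambda(\mathrm{sdp}(\mathcal P)-\varepsilon)-\varepsilon. \tag{1}$$
*Its running time, with absolute implied constants, is*
$$\mathrm{poly}(|\mathcal P|)\cdot\exp\Big(\exp\Big(O\big(q\log\tfrac1\varepsilon+\tfrac1\varepsilon\log^2\tfrac{kq}\varepsilon\big)\Big)\Big).$$

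The guarantee (1) is that of [16, Theorem 1.1]. The top exponent is now polylogarithmic in $k$, linear in $q$, and nearly linear in $1/\varepsilon$. For comparison, tracing the proof in [16] gives roughly $\varepsilon^{-6}$ for fixed $k$ and $q$.

The term linear in $q$ disappears for many familiar problems. Call $\Lambda$ *symmetric* if one of the following holds.

- (a) $\Lambda$ is closed under applying a permutation of $[q]$ to a single argument. Examples are Unique Games, Label Cover and Max $k$-CSP.
- (b) There is a transitive group of permutations of $[q]$ that preserves every payoff when applied to all arguments at once. An example is Max $q$-Cut.

**Theorem 1.2.** *For symmetric $\Lambda$, the guarantee of Theorem 1.1 can be achieved in time $\mathrm{poly}(|\mathcal P|)\cdot\exp(\exp(O(\varepsilon^{-1}\log^2(kq/\varepsilon))))$.*

The method also gives a multiplicative guarantee.

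**Corollary 1.3.** *Let $\Lambda$ have non-negative payoffs and integrality ratio $\alpha_\Lambda=\sup_{\mathcal P}\mathrm{sdp}(\mathcal P)/\mathrm{opt}(\mathcal P)$. Given any $A\ge\alpha_\Lambda$, one can find with probability at least $2/3$ an assignment of value at least $(1-\varepsilon)\,\mathrm{sdp}(\mathcal P)/\alpha_\Lambda$ in time*
$$\mathrm{poly}(|\mathcal P|)\cdot\exp\Big(\exp\Big(O\big(q\log\tfrac1\varepsilon+\tfrac1\varepsilon\log\tfrac{kq}\varepsilon\log\tfrac{Akq}\varepsilon\big)\Big)\Big).$$

The choice $A=q^k$ is always valid, but it makes the top exponent nearly linear in $k$.

Next we turn to lower bounds. A *generic rounding scheme* is an algorithm that receives $\varepsilon$, a finite $\Lambda$ and a $\Lambda$-instance, and achieves (1) with probability at least $2/3$.

**Theorem 1.4.** *Assume that, for some $b>0$, 3-Sat has no randomized algorithm running in time $2^{O(n^b)}$. Then there are constants $a,\varepsilon_0>0$ such that no generic rounding scheme runs in time polynomial in its input size times*

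1. *$\exp(\exp(aq))$, on all inputs with $\varepsilon=\varepsilon_0$ and $k\le q^2$; or*
2. *$\exp(\exp(\varepsilon^{-a}))$, on all inputs with $q=4$ and $k\le1/\varepsilon$.*

In the first regime Theorem 1.1 gives $\exp(\exp(O(q)))$, so its top exponent is optimal up to a constant factor. In the second, its top exponent is optimal up to a polynomial. The closest hardness result we know is due to Larrauri [9] and concerns exact rounding of linear and affine relaxations of promise CSPs.

We prove no lower bound for a single fixed $\Lambda$. We also do not know whether $\exp(k^{O(\log k)})$ can be improved to $\exp(\mathrm{poly}(k))$.

## 2. Proof Overview

Consider a Boolean CSP with long constraints, say majorities of $k$ literals. A rounding scheme in the style of [15] projects the SDP vector of each variable onto $d$ Gaussian directions and applies a function $f:\mathbb R^d\to\{0,1\}$. To show that a good $f$ exists, we follow the certificate strategy of [16]. We build an instance of the same CSP whose variables are the possible projections, and show that its SDP value is nearly that of the input. By the definition of $S_\Lambda$ it has a good assignment, and that assignment is $f$. Instances on Gaussian space play a similar role in [12], [17].

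This argument uses $d=\mathrm{poly}(k/\varepsilon)$, so there are too many functions $f$ to try. Suppose, though, that each variable adds independent noise of rate $\delta$ to its projection. Then only the smoothed version of $f$ matters. It is within $\varepsilon/k$ of a polynomial of degree about $\delta^{-1}\log(k/\varepsilon)$, and we can enumerate these polynomials instead. Such truncations are standard in the study of noise stability [5], [7].

The question is how much noise we can afford. If a constraint must escape the noise altogether, we need $\delta\approx\varepsilon/k$, and the search remains doubly exponential in $k$. But the SDP sees only pairs of variables. On pairs, independent noise of rate $\delta$ looks the same as resampling the *whole* constraint with probability $O(\delta)$, which is the smoothing operation of [15], [16]. So the SDP value falls by only $O(\delta)$ at any arity, even if the noise touches every constraint. We therefore put noise of rate $\delta\approx\varepsilon$ into the certificate instance itself. The degree is then logarithmic in $k$.

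The rounding function must also depend on the marginal distribution of the variable. A second mixing step moves all marginals into a set of $(O(1/\varepsilon))^q$ *types*, again at a cost independent of $k$. This is the source of the term $q\log(1/\varepsilon)$.

The lower bounds hide a witness for an NP-hard problem in the rounding function. Its entries are indexed by marginals in the first construction, and by orthants of Gaussian space in the second. Since $S_\Lambda$ is an infimum over all instances, we must also handle SDP solutions that do not have the intended form. We design the payoffs so that any such deviation gives the rounding another way to score.

## 3. Preliminaries

### 3.1. Constraint Satisfaction Problems

A CSP $\Lambda$ is a family of functions $[q]^k\to[-1,1]$. A $\Lambda$-instance $\mathcal P$ is a finite list of constraints with weights summing to $1$. Each constraint $P$ applies a member of $\Lambda$ to a tuple of variables, possibly with repetitions. We regard $P$ as a function on $[q]^{V(P)}$, where $V(P)$ is its set of distinct variables. We assume that every variable occurs in a constraint. The value of an assignment $x$ is $\mathbb E_{P\sim\mathcal P}P(x)$. We put
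$$B=\mathbb E_{P\sim\mathcal P}\|P\|_\infty\le1 .$$

### 3.2. SDP Relaxation

We use the relaxation of [16]. A solution consists of a unit vector $v_0$, vectors $v_{i,a}$, and a distribution $\mu_P$ on $[q]^{V(P)}$ for each constraint. For all $P$, all $i,j\in V(P)$ and all $a,b\in[q]$, it must satisfy
$$\langle v_{i,a},v_{j,b}\rangle=\Pr_{\mu_P}[x_i=a,\,x_j=b],\qquad \langle v_{i,a},v_0\rangle=\Pr_{\mu_P}[x_i=a]. \tag{2}$$
Its value is $\mathbb E_P\mathbb E_{x\sim\mu_P}P(x)$. The *marginal* of variable $i$ is the distribution $a\mapsto\|v_{i,a}\|^2$. Every distribution over assignments gives a solution, and solutions can be mixed by taking weighted direct sums of their vectors. As in [16], we disregard numerical error in solving the SDP and sampling Gaussians.

The curve in [16] is defined with $\mathrm{sdp}(\mathcal P)=c$. This agrees with our definition whenever some instance has SDP value $c$. Indeed, both infima are then at most $c$, so consider an instance with $\mathrm{opt}(\mathcal P)<c\le\mathrm{sdp}(\mathcal P)$. Merging all its variables gives an instance whose two optima coincide and are at most $\mathrm{opt}(\mathcal P)$. A weighted disjoint union of the two instances has SDP value exactly $c$ and optimum at most $\mathrm{opt}(\mathcal P)$.

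It is convenient to change basis. For each distribution $t$ on $[q]$ with positive entries, fix a map $\chi_t:[q]\to\mathbb R^{q-1}$ whose coordinates, together with the constant $1$, form an orthonormal basis of $L^2(t)$. Then
$$1+\chi_t(a)^{\mathsf T}\chi_t(b)=\mathbf 1[a=b]/t(a). \tag{3}$$
A *frame* is a matrix with $q-1$ orthonormal rows.

**Fact 3.1.** *Suppose that each variable $i$ has the same positive marginal $t_i$ in all local distributions containing it. These distributions extend to an SDP solution if and only if there are frames $U_i$ with*
$$U_iU_j^{\mathsf T}=\mathbb E_{\mu_P}\,\chi_{t_i}(x_i)\chi_{t_j}(x_j)^{\mathsf T}\quad\text{for all }P\text{ and distinct }i,j\in V(P).$$

*Proof.* Given vectors, take $U_i=\sum_a\chi_{t_i}(a)v_{i,a}^{\mathsf T}$ and apply (2). Given frames, take $v_0=(1,0)$ and $v_{i,a}=t_i(a)\,(1,U_i^{\mathsf T}\chi_{t_i}(a))$. Then
$$\langle v_{i,a},v_{j,b}\rangle=t_i(a)t_j(b)\big(1+\chi_{t_i}(a)^{\mathsf T}U_iU_j^{\mathsf T}\chi_{t_j}(b)\big).$$
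For $i\ne j$ this is the expansion of $\Pr[x_i=a,x_j=b]$ in the product basis. For $i=j$, use (3). ∎

### 3.3. Gaussian Space

For a vector-valued function $f$ on standard Gaussian space, let $f^{=j}$ be the degree-$j$ part of its expansion in orthonormal Hermite polynomials. Write $\|f\|^2=\mathbb E|f|^2$. The noise operator $T_\rho f(u)=\mathbb E_z f(\rho u+\sqrt{1-\rho^2}\,z)$ multiplies $f^{=j}$ by $\rho^j$. Hence, for $\rho$-correlated Gaussians $u,u'$,
$$\tfrac12\,\mathbb E|f(u)-f(u')|^2=\sum_{j\ge1}(1-\rho^j)\|f^{=j}\|^2. \tag{4}$$

## 4. Rounding General CSPs

All our upper bounds follow from one statement.

**Theorem 4.1.** *Let $0<\eta\le\delta\le1/2$. For every $\Lambda$-instance $\mathcal P$ there is a $\Lambda$-instance $\mathcal G$ with the following properties.*

1. *$\mathrm{sdp}(\mathcal G)\ge\mathrm{sdp}(\mathcal P)-6\delta$. For non-negative payoffs, $\mathrm{sdp}(\mathcal G)\ge(1-3\delta)\,\mathrm{sdp}(\mathcal P)$.*
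2. *A randomized algorithm finds, with probability at least $2/3$, an assignment to $\mathcal P$ of value at least $\mathrm{opt}(\mathcal G)-5\eta B$.*
3. *Its running time is $\mathrm{poly}(|\mathcal P|)\cdot\exp\big(T\cdot(kq/\delta)^{O(\delta^{-1}\log(kq/\eta))}\big)$. Here $T=(2e/\delta)^q$ in general, and $T=\exp(O(\delta^{-1}\log^2(q/\delta)))$ for symmetric $\Lambda$.*

*Proof of Theorems 1.1 and 1.2.* Take $\delta=\eta=\varepsilon/6$. Property 1 gives $\mathrm{opt}(\mathcal G)\ge S_\Lambda(\mathrm{sdp}(\mathcal P)-\varepsilon)$. Properties 2 and 3 give the guarantee and the running time. ∎

*Proof of Corollary 1.3.* We first show that $\mathrm{sdp}(\mathcal P)\ge\lambda B$, where $\lambda=(kq)^{-2}$. Let $x^*$ maximize a constraint $P$, and put $\varphi_i=q\,\mathbf 1[x_i=x_i^*]-1$. Consider
$$\lambda\,\mathbf 1[x=x^*]+q^{-|V(P)|}\Big(1-\lambda\Big(1+\sum_i\varphi_i+\sum_{i<j}\varphi_i\varphi_j\Big)\Big).$$
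The second summand is non-negative because $|\varphi_i|\le q-1$. Since $\mathbf 1[x=x^*]=q^{-|V(P)|}\prod_i(1+\varphi_i)$, the whole expression is a probability distribution with uniform single and pair marginals. It is therefore consistent with the vectors of the uniform distribution on assignments. Its expected payoff is at least $\lambda\|P\|_\infty$, as required.

Now take $\delta=\varepsilon/6$ and $\eta=\varepsilon\lambda/(10A)$. The output has value at least
$$(1-\varepsilon/2)\,\mathrm{sdp}(\mathcal P)/\alpha_\Lambda-5\eta B\ \ge\ (1-\varepsilon)\,\mathrm{sdp}(\mathcal P)/\alpha_\Lambda.\qquad∎$$

We now describe the algorithm of Theorem 4.1. For a large absolute constant $C$, set
$$\theta=\frac{\delta^2}{k^2q},\qquad d=\Big\lceil \frac{Cq^2}{\theta^2}\ln\frac{kq}\eta\Big\rceil,\qquad \zeta=\frac{\eta}{k\sqrt q},\qquad D=\Big\lceil\frac2\delta\ln\frac1\zeta\Big\rceil .$$
Let $K$ be the number of Hermite polynomials of degree at most $D$ in $(q-1)d$ variables. Since $qd/D\le\mathrm{poly}(kq/\delta)$,
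$$K\le\big(e(1+qd/D)\big)^D=(kq/\delta)^{O(D)}. \tag{5}$$

**Typing.** Compute the SDP solution of Lemma 4.2 below. Call the marginal $t_i$ of variable $i$ its *type*, and let $U_i$ be its frame from Fact 3.1.

**Projection.** Sample a matrix $G$ with $d$ columns and independent standard Gaussian entries. Set $X_i=U_iG$. Each $X_i$ is a standard Gaussian element of $\mathbb R^{(q-1)\times d}$.

**Search.** A *candidate* $h$ assigns to each type $t$ a polynomial map $h_t:\mathbb R^{(q-1)\times d}\to\mathbb R^q$ of degree at most $D$. Its Hermite coefficients must be multiples of $\zeta/\sqrt{qK}$ in $[-1,1]$. Let $\Pi$ be the Euclidean projection onto the probability simplex. Let $\mathrm{val}(h,G)$ be the expected value of the assignment that labels each $i$ independently from $\Pi h_{t_i}(X_i)$.

Find the candidate that maximizes $\mathrm{val}(h,G)$. Use conditional expectations to obtain an assignment of at least this value. Repeat the projection and search $\lceil6/\eta\rceil$ times, and return the best assignment.

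### 4.1. Few Types

**Lemma 4.2.** *In time $\mathrm{poly}(|\mathcal P|,1/\delta)$ one can compute an SDP solution with at most $T$ distinct marginals, all of whose entries are at least $\delta/(2q)$. Its value is at least $\mathrm{sdp}(\mathcal P)-2\delta$, and at least $(1-\delta)\,\mathrm{sdp}(\mathcal P)$ for non-negative payoffs. In symmetric case (a), the labels of each variable are first renamed.*

*Proof.* Take an optimal solution, with marginals $p_i$. Suppose that $t_i$ are distributions with $t_i\ge(1-\delta)p_i$ entrywise. Mix the solution, with weights $1-\delta$ and $\delta$, with the product distribution whose marginals are $(t_i-(1-\delta)p_i)/\delta$. The result has marginals $t_i$ and the claimed value. It remains to choose the $t_i$.

In general, put $Q=\lceil q/\delta\rceil$ and raise each $(1-\delta)p_i(a)$ to the next larger multiple of $1/Q$. The entries now sum to at most $1$; add the deficit to the first entry. There are at most $\binom Qq\le(2e/\delta)^q$ outcomes.

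In case (a), rename the labels of each variable so that $p_i$ is non-increasing. The instance remains a $\Lambda$-instance. We now bucket geometrically, in the spirit of [2]. Round each $(1-\delta)p_i(a)$ up to a number of the form $\frac\delta{2q}(1+\delta/2)^j$ with integer $j\ge0$. The entries sum to at most $\delta/2+(1+\delta/2)(1-\delta)\le1$, and we scale them up to obtain $t_i$. The rounded sequence is monotone, so it is determined by how often each of $O(\delta^{-1}\log(q/\delta))$ values occurs. This leaves $(q+1)^{O(\delta^{-1}\log(q/\delta))}$ outcomes.

In case (b), averaging an optimal solution over the group makes all marginals uniform. So we may impose uniform marginals on the SDP, and there is one type. ∎

### 4.2. The Gaussian Instance

The instance $\mathcal G$ is used only in the analysis. Let
$$Y_i=\sqrt{1-\delta}\,X_i+\sqrt\delta\,Z_i,$$
where the $Z_i$ are independent standard Gaussian matrices. Call a tuple of matrices $(y_i)_{i\in V(P)}$ *good* for $P$ if its members are distinct and, in operator norm,
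$$\big\|\tfrac1d y_iy_i^{\mathsf T}-I\big\|\le\theta,\qquad \big\|\tfrac1d y_iy_j^{\mathsf T}-(1-\delta)U_iU_j^{\mathsf T}\big\|\le\theta\quad(i\ne j). \tag{6}$$
Write $[Y]$ for the point nearest to $Y$ in a cubic grid.

**Lemma 4.3.** *If the grid is fine enough, then for every $P$ the tuple $([Y_i])_{i\in V(P)}$ is good with probability at least $1-\eta$.*

*Proof.* With $Y_i$ in place of $y_i$, each matrix entry in (6) is a centered average of $d$ independent products of two unit-variance Gaussians. By Bernstein's inequality, it exceeds $\theta/(2q)$ in absolute value with probability at most $2\exp(-\Omega(d\theta^2/q^2))$. There are at most $k^2q^2$ entries. So with probability at least $1-\eta/2$, the $Y_i$ satisfy (6) with $\theta/2$ in place of $\theta$. They are also almost surely distinct. Now let the mesh tend to zero, noting that there are finitely many $P$. ∎

Fix such a grid. The variables of $\mathcal G$ are pairs $(t,y)$ of a type and a grid point. To sample a constraint, pick $P\sim\mathcal P$ and then sample $([Y_i])_{i\in V(P)}$ conditioned on being good. Apply $P$ with $(t_i,[Y_i])$ in place of each $i$. Good tuples are bounded, so $\mathcal G$ is a finite $\Lambda$-instance. The following theorem is proved in Section 5.

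**Theorem 4.4.** *If the solution from Lemma 4.2 has value $c$, then $\mathrm{sdp}(\mathcal G)\ge c-4\delta$. For non-negative payoffs, $\mathrm{sdp}(\mathcal G)\ge(1-2\delta)c$.*

### 4.3. Low Degree Suffices

**Lemma 4.5.** *Some candidate $h$ satisfies $\mathbb E_G\,\mathrm{val}(h,G)\ge\mathrm{opt}(\mathcal G)-4\eta B$.*

*Proof.* Fix an optimal assignment to $\mathcal G$. Let $f_t(Y)\in\mathbb R^q$ be the indicator vector of the label of $(t,[Y])$, using label $1$ if that variable does not occur. Label each variable $i$ of $\mathcal P$ according to $f_{t_i}(Y_i)$. By Lemma 4.3, the expected value is at least $\mathrm{opt}(\mathcal G)-2\eta B$.

Given $G$, these labels are independent. The label of $i$ has distribution $g_{t_i}(X_i)$, where $g_t=T_{\sqrt{1-\delta}}f_t$. Since $\|f_t\|=1$,
$$\sum_{j>D}\|g_t^{=j}\|^2\le(1-\delta)^D\le\zeta^2 .$$
Truncate $g_t$ at degree $D$, and round its $qK$ remaining coefficients towards zero to multiples of $\zeta/\sqrt{qK}$. This gives a candidate with $\|g_t-h_t\|\le2\zeta$.

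The map $\Pi$ is a contraction that fixes the values of $g_t$. Therefore
$$\mathbb E\,\big\|g_{t_i}(X_i)-\Pi h_{t_i}(X_i)\big\|_1\le2\zeta\sqrt q=2\eta/k .$$
The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So passing from $g$ to $\Pi h$ changes the expected payoff of $P$ by at most $2\eta\|P\|_\infty$. ∎

### 4.4. Proof of Theorem 4.1

Property 1 follows from Lemma 4.2 and Theorem 4.4.

For property 2, let $h$ be the candidate of Lemma 4.5. Since $|\mathrm{val}(h,G)|\le B$, Markov's inequality shows that $\mathrm{val}(h,G)\ge\mathbb E_G\,\mathrm{val}(h,G)-\eta B$ with probability at least $\eta/3$. Hence some repetition succeeds with probability at least $1-e^{-2}$.

There are at most $(3\sqrt{qK}/\zeta)^{qKT}$ candidates, and each is evaluated in time $\mathrm{poly}(|\mathcal P|,K)$. Property 3 now follows from (5). ∎

## 5. Padding & Repair

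We construct an SDP solution for $\mathcal G$ in which the variable $(t,y)$ has marginal $t$. Padding turns the matrices $y$ into frames. Repair adjusts the local distributions to match them, adapting the degree-two correction of [16, Lemma 5.2].

**Lemma 5.1 (Padding).** *There are frames $W_{t,y}$ such that $W_{t,y}W_{t',y'}^{\mathsf T}=\frac{1-\delta}d\,yy'^{\mathsf T}$ for any two distinct variables of $\mathcal G$.*

*Proof.* By (6) and $\theta\le\delta$, the matrix $I-\frac{1-\delta}dyy^{\mathsf T}$ is positive semidefinite. Put $\sqrt{(1-\delta)/d}\;y$ in the first $d$ columns of $W_{t,y}$. Put the square root of that matrix in $q-1$ columns reserved for this variable, and zeros elsewhere. ∎

**Lemma 5.2 (Repair).** *Let $(y_i)$ be good for $P$, and abbreviate $\chi_i=\chi_{t_i}(x_i)$. There is a distribution $\mu'\ge(1-\delta)^2\mu_P$ with marginals $t_i$ such that $\mathbb E_{\mu'}\chi_i\chi_j^{\mathsf T}=\frac{1-\delta}d\,y_iy_j^{\mathsf T}$ for $i\ne j$.*

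*Proof.* Put $E_{ij}=\frac1dy_iy_j^{\mathsf T}-(1-\delta)U_iU_j^{\mathsf T}$ and $\pi(x)=\prod_it_i(x_i)$. Define
$$\mu'=(1-\delta)^2\mu_P+\pi\cdot\Big(1-(1-\delta)^2+(1-\delta)\sum_{i<j}\chi_i^{\mathsf T}E_{ij}\chi_j\Big).$$
By (3) and Lemma 4.2, $|\chi_i|^2\le2q/\delta$. The sum over pairs is therefore at most $\frac{k^2}2\cdot\frac{2q}\delta\cdot\theta=\delta$ in absolute value. As $1-(1-\delta)^2\ge\delta$, the large bracket is non-negative.

Under $\pi$ the $\chi_i$ are independent, with mean zero and identity covariance. So the terms $\chi_i^{\mathsf T}E_{ij}\chi_j$ affect neither the total mass nor the marginals, and each affects only the correlation of its own pair. Thus $\mu'$ is a distribution with marginals $t_i$, and
$$\mathbb E_{\mu'}\chi_i\chi_j^{\mathsf T}=(1-\delta)^2U_iU_j^{\mathsf T}+(1-\delta)E_{ij}=\tfrac{1-\delta}d\,y_iy_j^{\mathsf T}.\qquad∎$$

### 5.1. Proof of Theorem 4.4

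A good tuple sends distinct variables of $P$ to distinct variables of $\mathcal G$. By Fact 3.1, the frames of Lemma 5.1 and the distributions of Lemma 5.2 therefore form an SDP solution for $\mathcal G$. Each $\mu'$ is a mixture in which $\mu_P$ has weight at least $1-2\delta$. The constraints derived from $P$ have the same total weight as $P$. Both bounds follow. ∎

## 6. Lower Bounds

We reduce from the clause–variable game of 3-Sat-5 [6]. An instance $H$ is a bipartite graph on $N$ vertices with degrees $3$ and $5$, with a relation on labels from $\{0,1\}^3$ for each edge. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable instances from *far* ones, in which every labeling violates at least a $\gamma$ fraction of the edges. We assume that $N$ is large.

**Theorem 6.1.** *From $H$ one can compute, in time $\exp(\mathrm{polylog}\,N)$, a finite CSP $\Lambda$, a $\Lambda$-instance $\mathcal P$, and numbers $\varepsilon,s_0$ such that:*

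- *if $H$ is satisfiable, then $S_\Lambda(\mathrm{sdp}(\mathcal P)-\varepsilon)-\varepsilon\ge s_0$;*
- *if $H$ is far, then $\mathrm{opt}(\mathcal P)<s_0$.*

*This can be done with either of the following parameters:*

1. *$\varepsilon$ an absolute constant, $q=O(\log N)$ and $k\le q^2$;*
2. *$q=4$ and $k\le1/\varepsilon\le\mathrm{polylog}\,N$.*

*Proof of Theorem 1.4.* Comparing the value of the scheme's output with $s_0$ decides $H$. In either regime this takes time $\exp(N^{O(a)})$. Since $N$ is polynomial in the size of the original formula, a small enough $a$ contradicts the assumption. ∎

Both constructions use the familiar fact that the SDP cannot distinguish pairwise independence from full independence (see [1]).

### 6.1. Large Alphabets

Choose a prime $m$ with $\log_2N\le m=O(\log N)$, and let $Q=2^{300}$. Give each vertex $u$ of $H$ a word $w_u:\mathbb F_m\to[Q]$, so that any two words agree in at most $m/100$ places. Greedy choice works, since each word excludes at most a $2^mQ^{-m/100}=4^{-m}$ fraction of all words. The alphabet is $\mathbb F_m\times[Q]$, and we put $C_u=\{(j,w_u(j)):j\in\mathbb F_m\}$. Through a fixed surjection, each symbol *carries* a label in $\{0,1\}^3$.

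**Payoffs.** A *block* is a tuple $y$ of symbols indexed by $\mathbb F_m^2$. Its *vote* is the label carried most often, with ties broken by a fixed rule. Fix a function $\sigma:\mathbb F_m^2\to\mathbb F_m$. For each affine $z:\mathbb F_m^2\to\mathbb F_m$ there is a *$u$-codeword*, whose symbol at position $p$ is the element of $C_u$ with first component $z(p)+\sigma(p)$. A block is *suspicious* if, for some affine $z$, its first components agree with $z+\sigma$ in at least $2m$ positions. In particular, codewords are suspicious.

Put $\beta=\gamma/24$, $\varepsilon=\beta\gamma/100$ and $s_0=\beta(1-\gamma/2)$. For each edge $e=(u,u')$ and each $\sigma$, the CSP $\Lambda$ has a payoff on two blocks $y,y'$, given by the first case that applies:
$$P_{e,\sigma}(y,y')=\begin{cases}1&\text{if $y$ is a $u$-codeword and $y'$ is a $u'$-codeword,}\\ 1/2&\text{if $y$ or $y'$ is suspicious,}\\ \beta&\text{if the two votes satisfy $e$,}\\ 0&\text{otherwise.}\end{cases}$$
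Thus $q=Qm$ and $k=2m^2$.

**The instance.** The instance $\mathcal P$ has one block of variables for each vertex. It applies $P_{e,\sigma}$ to the two blocks of $e$, for uniformly random $e$ and $\sigma$. The symbols of a random $u$-codeword are pairwise independent and uniform on $C_u$, whatever $\sigma$ is. So independent random codewords are consistent with the vectors of a single product distribution, and $\mathrm{sdp}(\mathcal P)=1$.

**Far case.** By the Chernoff bound, a fixed block is suspicious for at most an $m^3e^{-m/3}$ fraction of the $\sigma$. The votes of any assignment form a labeling of $H$. Hence $\mathrm{opt}(\mathcal P)\le\beta(1-\gamma)+2m^3e^{-m/3}<s_0$.

**Satisfiable case.** Take *any* $\Lambda$-instance with an SDP solution of value at least $1-\varepsilon$. Call a constraint *tight* if its local distribution gives mass at least $0.9$ to payoff $1$. Tight constraints have total weight at least $1-20\varepsilon$.

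We construct a random assignment. With probability $6\beta$, sample each variable independently from its marginal. Otherwise, each variable chooses a vertex $u$ maximizing the marginal mass of $C_u$, and takes a symbol carrying the label of $u$ in a fixed satisfying labeling.

Fix a tight constraint. Conditioning its local distribution on payoff $1$ gives a distribution of $z$ for each block.

*Case 1: in some block, some $z$ has probability at least $5/m$.* We claim that independent sampling makes this block suspicious with probability at least $1/3$. Suppose first that one variable fills at least $2m$ of its positions. With probability at least $0.9$, that variable receives a symbol that it takes in some codeword in the support, and this suffices.

Otherwise, the number of agreements with the codeword of $z$ is a sum of independent terms in $[0,2m]$. Its mean $\bar\mu$ is at least $4m$, and its variance is at most $2m\bar\mu$. By Cantelli's inequality, it is below $2m$ with probability at most $2m\bar\mu/(2m\bar\mu+\bar\mu^2/4)\le2/3$. This proves the claim, so the expected payoff is at least $6\beta\cdot\frac13\cdot\frac12=\beta$.

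*Case 2: in both blocks, every $z$ has probability below $5/m$.* Consider the block belonging to the endpoint $u$. Two independent samples of $z$ agree at a random position with probability at most $6/m$. So at two thirds of the positions or more, the conditional marginal has collision probability at most $18/m$.

At such a position, Cauchy–Schwarz bounds the conditional mass of each $C_v$ with $v\ne u$ by $\sqrt{0.18}<0.5$. The unconditional mass of $C_v$ is thus below $0.6$, while that of $C_u$ is at least $0.9$. These variables therefore choose $u$. In the second mode both votes are correct, so the expected payoff is at least $(1-6\beta)\beta$.

Payoffs are non-negative, so $S_\Lambda(1-\varepsilon)-\varepsilon\ge(1-20\varepsilon)(1-6\beta)\beta-\varepsilon\ge s_0$. This proves part 1 of Theorem 6.1. ∎

### 6.2. High Accuracy

**Routing.** We first embed $H$ in a hypercube, using routing as is done in PCP constructions [14]. Let $n=\lceil\log_2N\rceil$, and place the vertices at distinct points of $\{\pm1\}^n$. By Beneš routing [10], for any permutation of the cube one can efficiently find walks from each point to its image so that every point lies on $O(n)$ walks. The graph $H$ is a union of $O(1)$ matchings. Hence we can join the ends of each edge by a walk, with $O(n)$ walks through any point.

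A *record* at a point consists of a label for that point and a pair of labels for each walk through it. It takes $O(n)$ bits. Records at adjacent points are *compatible* if:

- they agree on their common walks;
- in each record, every pair satisfies its edge of $H$, and agrees with the point's own label if the point is an end of that edge.

If $H$ is satisfiable, there are *honest* records that are compatible on all cube edges. If $H$ is far, any choice of records is incompatible on an $\Omega(n^{-2})$ fraction of cube edges. Indeed, each of the $\Omega(N)$ violated edges of $H$ has an incompatible step on its walk, and each of the at most $nN$ cube edges lies on $O(n)$ walks.

**A Gaussian test.** Let $\tau=\Theta(n^{-12})$ be a power of two, and put $\rho=1-\tau$ and $\kappa=\tau^6$. A *message* consists of a record $R$ and a vector $X\in[-n,n]^n$ whose coordinates are odd multiples of $\kappa/2$. Its *address* is $\mathrm{sign}(X)$. We encode messages by strings of $L=\mathrm{poly}(n)$ signs, where $L$ is a power of two and every string decodes to some message.

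Two messages *conflict* if they have equal addresses and different records, or adjacent addresses and incompatible records. For three messages, define the penalty
$$\Psi=\langle X_1,X_3\rangle+\langle X_1X_1^{\mathsf T}-I,\,X_3X_3^{\mathsf T}-I\rangle+\frac{|X_1-X_2|^2}{2\tau}-\frac{|X_1-X_3|^2}2+\mathbf 1[\text{messages 1 and 2 conflict}].$$
Fix an integer $\Psi_{\max}=\mathrm{poly}(n)$ that bounds $|\Psi|$.

A *test triple* consists of standard Gaussians $u_1,u_2,u_3\in\mathbb R^M$, where $u_1,u_2$ are $\rho$-correlated and $u_3$ is independent of both. For a measurable map $F$ from $\mathbb R^M$ to messages, let $\Psi(F)$ be the expected penalty of $F(u_1),F(u_2),F(u_3)$. When $H$ is satisfiable, let $F^*$ send $u\in\mathbb R^n$ to the nearest admissible $X$, together with the honest record at its address. The next lemma is proved in the Appendix.

**Lemma 6.2.** *If $H$ is satisfiable, then $\Psi(F^*)\le\kappa$. If $H$ is far, then $\Psi(F)>10\kappa$ for all $M\ge n$ and all $F$.*

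**Payoffs.** Symbols are pairs $(b,\xi)\in\{\pm1\}^2$. A *seed* is an element of $\mathbb F_2^r$, where $s=2^r=8L/\tau$. Use a uniform seed to generate a uniform $\ell\in[L]$ and, independently, signs $\xi_1,\xi_2,\xi_3$ with law $(1+\rho\xi_1\xi_2)/8$.

A payoff has *main* positions $(g,t)\in[3]\times[L]$. It also has *check* positions $(\phi,1),\dots,(\phi,4)$ for each non-trivial character $\phi$ of $\mathbb F_2^r$. Given signs $\sigma=(\sigma_\phi,\sigma'_\phi)_\phi$, call a tuple *valid* if the following hold for some seed $z$, which is then unique.

- Position $(g,t)$ has $\xi=\xi_g(z)$, and has $b=1$ exactly when $\ell(z)\le t$.
- Positions $(\phi,1),(\phi,2)$ have $b=1$, and the product of their $\xi$'s is $\sigma_\phi\phi(z)$.
- Positions $(\phi,3),(\phi,4)$ have $b=-1$, and the product of their $\xi$'s is $\sigma'_\phi\phi(z)$.

The CSP $\Lambda$ has one payoff $P_\sigma$ for each $\sigma$. It equals $1$ on valid tuples, and elsewhere equals
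$$\tfrac14\,\mathbb E_\phi\big[\sigma_\phi\sigma'_\phi\,\xi_{\phi,1}\xi_{\phi,2}\xi_{\phi,3}\xi_{\phi,4}\big]-\beta\Psi. \tag{7}$$
Here $\Psi$ is evaluated on the three messages spelled by the $b$'s in the main positions. For a large absolute constant $C'$, we set
$$\lambda=n^{-C'},\qquad \beta=\frac{\lambda^2}{10s\Psi_{\max}},\qquad \omega=\frac{(\beta\kappa)^2}n,\qquad \varepsilon=\frac{\beta\kappa\omega}5,\qquad s_0=-4\beta\kappa .$$
Then (7) lies in $[-1/2,1/2]$, so it is a lower bound on $P_\sigma$ everywhere. Also $k=3L+4(s-1)\le1/\varepsilon=\mathrm{poly}(n)$.

**The instance.** Round a test triple to the grid $M^{-1}\mathbb Z^M$. Call the result *regular* if its norms lie in $[\sqrt M/2,2\sqrt M]$ and its cosines $c_{12},c_{13},c_{23}$ are within $\varepsilon/3$ of $\rho,0,0$. Its three points are then distinct. By Chebyshev's inequality, some $M=\mathrm{poly}(n)$ makes the triple regular with probability at least $1-\beta\kappa$.

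The instance $\mathcal P$ has a variable $(u,t)$ for each $t\in[L]$ and each grid point $u$ in a regular triple. It also has one variable for each check position. A constraint picks a rounded triple conditioned on being regular, and a uniform $\sigma$. It applies $P_\sigma$ with $(u_g,t)$ in position $(g,t)$. We approximate the distribution of triples by rational weights to within $\beta\kappa$ in total variation. The construction takes time $\exp(\mathrm{poly}(n))$.

We claim that $\mathrm{sdp}(\mathcal P)\ge1-\varepsilon$. To define a local distribution, fill the main positions using a uniform $\ell$ and, independently, signs with law $(1+\sum_{g<g'}c_{gg'}\xi_g\xi_{g'})/8$. This law is non-negative because $\varepsilon\le\tau$. Couple these choices with a uniform seed $z$ that generates the same values with probability at least $1-\varepsilon/2$. Fill the check positions validly for $z$, using fresh uniform signs $\xi_{\phi,1},\xi_{\phi,3}$. The expected payoff is at least $1-\varepsilon$.

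The check signs are unbiased and pairwise independent, and each is independent of the main positions. Hence (2) holds with
$$v_0=\mathbf 1\otimes e_0,\qquad v_{i,(b,\xi)}=\mathbf 1_{i,b}\otimes(e_0+\xi w_i)/2 .$$
Here $\mathbf 1_{i,b}\in L^2([L])$ indicates the values of $\ell$ for which variable $i$ has first component $b$. We take $w_i=u/|u|$ for $i=(u,t)$. The vector $e_0$ and the $w_i$ of the check variables are orthonormal and orthogonal to $\mathbb R^M$. This proves the claim.

**Far case.** An assignment spells a message at each grid point of the instance. Extending it arbitrarily to the other grid points defines a map $F$ on $\mathbb R^M$. Over the choice of $\sigma$, the first term of (7) averages to zero, and a fixed tuple is valid with probability at most $s4^{1-s}$. The triples of $\mathcal P$ are within $2\beta\kappa$ in total variation of rounded test triples. By Lemma 6.2, the value is at most
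$$-\beta\Psi(F)+2\beta\Psi_{\max}\cdot2\beta\kappa+2s4^{1-s}<-8\beta\kappa<s_0 .$$

**Satisfiable case.** Take any $\Lambda$-instance with an SDP solution of value at least $1-2\varepsilon$. For a variable $i$, let $p_i$ be its marginal probability of $b=1$, and let $t_i\in[L]$ be nearest to $Lp_i$. The vector $w_i=\sum_{b,\xi}\xi\,v_{i,(b,\xi)}$ has unit length. Within a constraint, $\langle w_i,w_j\rangle=\mathbb E\,\xi_i\xi_j$.

Sample independent Gaussian vectors $g^+,g^-$ and a Gaussian matrix $G$ with $n$ rows. Give variable $i$ the symbol $(b_i,\xi_i)$, where $b_i$ is entry $t_i$ of the encoding of $F^*(Gw_i)$. Set $\xi_i=\mathrm{sign}\langle g^+,w_i\rangle$ if $p_i\ge1/2$, and $\xi_i=\mathrm{sign}\langle g^-,w_i\rangle$ otherwise.

Outside a set of constraints of weight $4\varepsilon/\omega$, the local distribution gives mass at most $\omega$ to invalid tuples. Fix a constraint with this property. Conditioned on validity, let $\Delta$ be the $\ell_1$ distance of its seed from uniform, and put $c_\phi=\mathbb E\,\phi(z)$. By Parseval and Cauchy–Schwarz, $\sum_\phi c_\phi^2\ge\Delta^2$.

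Hyperplane rounding turns an inner product $c$ into the correlation $\frac2\pi\arcsin c$. This function is odd and $\frac12$-Hölder, and its magnitude is at least $2|c|/\pi$. The two check pairs of $\phi$ use independent hyperplanes. Their inner products are within $2\omega$ of $\sigma_\phi c_\phi$ and $\sigma'_\phi c_\phi$. So the first term of (7) has expectation at least
$$\pi^{-2}\,\mathbb E_\phi c_\phi^2-O(\sqrt\omega)\ \ge\ \Delta^2/(10s)-\beta\kappa .$$
If $\Delta\ge\lambda$, then $\Delta^2/(10s)\ge\beta\Psi_{\max}$, and the expected payoff is at least $-\beta\kappa$.

Suppose instead that $\Delta<\lambda$. Then the law of the main positions is within $O(\lambda)$ of their law under a uniform seed. This has three consequences.

- The variable $i$ in position $(g,t)$ has $t_i=t$.
- The three vectors $Gw_i$ for the positions $(g,1)$ are within $O(n\lambda/\tau)$ in total variation of a test triple in $\mathbb R^n$. Indeed, in each coordinate their covariance is within $O(\lambda)$ of the intended one, whose least eigenvalue is $\tau$.
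- Variables $i,j$ in positions with the same $g$ satisfy $|w_i-w_j|^2=O(\lambda)$. The messages $F^*(Gw_i)$ and $F^*(Gw_j)$ can differ only if a coordinate of $Gw_i$ is within $\lambda^{1/3}$ of $\kappa\mathbb Z$, or a coordinate of $G(w_i-w_j)$ exceeds $\lambda^{1/3}$ in magnitude. This has probability $O(n\lambda^{1/3}/\kappa)$.

By Lemma 6.2 and a union bound, the expected penalty is at most $\kappa+O(\Psi_{\max}Ln\lambda^{1/3}/\kappa)$. This is at most $2\kappa$ when $C'$ is large, so the expected payoff is at least $-3\beta\kappa$.

Altogether, $S_\Lambda(1-2\varepsilon)-\varepsilon\ge-3\beta\kappa-4\varepsilon/\omega-\varepsilon\ge s_0$. Since $\mathrm{sdp}(\mathcal P)\ge1-\varepsilon$, this proves part 2 of Theorem 6.1. ∎

## 7. Appendix

### 7.1. Analysis of the Gaussian Test

*Proof of Lemma 6.2.* Write $F(u)=(X(u),R(u))$. By (4) and the independence of $u_3$,
$$\Psi(F)=|\mathbb EX|^2+\|\mathbb EXX^{\mathsf T}-I\|_{\mathrm F}^2+\sum_{j\ge2}(\rho+\dots+\rho^{j-1})\|X^{=j}\|^2+\Pr[\text{conflict}]. \tag{8}$$
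All four terms are non-negative.

For $F^*$ there are no conflicts, and $\mathbb E|X-u|^2=O(n\kappa^2)$. The first three terms are $O(n\kappa^2)$, $O(n^2\kappa^2)$ and $O(n\kappa^2/\tau)$. Their sum is at most $\kappa$.

Now let $H$ be far, and suppose that $\Psi(F)\le10\kappa$.

*Addresses are nearly orthants.* Write $X=Au+Z$, where $Au=X^{=1}$. By (8), $\|Z\|^2=O(\kappa)$. Since $\mathbb EXX^{\mathsf T}=AA^{\mathsf T}+\mathbb EZZ^{\mathsf T}$, we get $\|AA^{\mathsf T}-I\|_{\mathrm F}=O(\sqrt\kappa)$. Replacing the singular values of $A$ by $1$ therefore changes $A$ by $O(\sqrt\kappa)$ in Frobenius norm. After a rotation of $\mathbb R^M$, we have $\mathbb E|X-\bar u|^2=O(\kappa)$, where $\bar u$ consists of the first $n$ coordinates of $u$.

Let $o(u)=\mathrm{sign}(\bar u)$. The address differs from $o(u)$ only if $|X-\bar u|\ge\kappa^{1/3}$ or some coordinate of $\bar u$ has magnitude at most $\kappa^{1/3}$. This has probability $O(n\kappa^{1/3})=O(n\tau^2)$. From now on we define conflicts using $o(u)$ as the address. Then
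$$\Pr[\text{conflict}]=O(n\tau^2). \tag{9}$$

*Records are nearly constant on orthants.* For $a\in\{\pm1\}^n$, let $u^a$ be $u$ with the signs of its first $n$ coordinates reset to $a$. Let $R_a$ be the most likely value of $R(u^a)$. Applying (4) to the indicator vector of $R(u^a)$ gives
$$\tau\Pr[R(u^a)\ne R_a]\le\Pr[R(u_1^a)\ne R(u_2^a)].$$
The law of $(u_1,u_2)$ is invariant under negating a coordinate in both vectors. Averaging over $a$ therefore gives
$$\tau\Pr[R(u)\ne R_{o(u)}]\le\Pr\big[R(u_1)\ne R\big(u_2^{o(u_1)}\big)\big]. \tag{10}$$

Split the event on the right according to the set $J$ on which $o(u_1)$ and $o(u_2)$ differ. Each coordinate lies in $J$ independently with probability $p=\arccos(\rho)/\pi=\Theta(\sqrt\tau)$. So the sets with $|J|\ge4$ contribute $O(n^4\tau^2)$ in total.

For a fixed $J$, reflecting $u_2$ into the orthant of $u_1$ is injective and preserves volume and norms. It does not decrease $\langle u_1,u_2\rangle$, so it does not decrease the joint density. The contribution of $J$ is thus at most the probability that $o(u_1)=o(u_2)$ and $R(u_1)\ne R(u_2)$. By (9), this is $O(n\tau^2)$. There are $O(n^3)$ sets with $|J|\le3$, so (10) yields
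$$\Pr[R(u)\ne R_{o(u)}]=O(n^4\tau)=O(n^{-8}).$$

*Conclusion.* The points $o(u_1)$ and $o(u_2)$ are adjacent with probability $np(1-p)^{n-1}=\Theta(n^{-5})$. Conditioned on this, they form a uniformly random cube edge. The records $R_a$ are incompatible on an $\Omega(n^{-2})$ fraction of cube edges. Hence $\Pr[\text{conflict}]\ge\Omega(n^{-7})-O(n^{-8})$, contradicting (9). ∎
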